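\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hyp}{Assumption}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Sharp order $3/4$ for the price in a Semi-Lagrangian scheme]
{Sharp order $3/4$ for the price in a Semi-Lagrangian scheme for a price
formation MFG model with convex $C^2$ costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the worst-case error of the price in the fully discrete
Semi-Lagrangian scheme of Ashrafyan and Gomes for a one-dimensional price
formation mean-field game. We assume that the Hamiltonian is separable and
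uniformly convex with a bounded Lipschitz second derivative, that the potential
and the terminal cost are convex with two bounded derivatives, and that the
supply and the compactly supported initial density are Lipschitz. For space step
$\rho$ and time step $h$, the worst-case uniform error is of exact order
$h+\min\{\rho,\rho^2/h\}^{3/4}$. The lower bound holds even for the time average
of the price. For proportional steps and a $C^{2,\theta}$ potential, the sharp
order is $3/4+\theta/2$ if $\theta<1/2$, and it is one if $\theta>1/2$.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the accuracy of computed prices in first-order mean-field
games (MFGs). These games, introduced in \cite{LL,HMC}, describe equilibria
among a continuum of agents. In the model of Gomes and Sa\'ude \cite{GS}, the
agents trade one commodity, and its price adjusts so that their total demand
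equals a given supply. The model leads to the following problem.

\begin{problem}\label{pro}
Let a Hamiltonian $H$, a supply $Q$, a terminal cost $\bar u$, and a probability
density $\bar m$ be given. Find $u,m:\R\times[0,T]\to\R$, $m\geq0$, and
$\varpi:[0,T]\to\R$ such that
\[
\begin{cases}
-u_t+H(x,\varpi+u_x)=0,\\
m_t-\big(D_pH(x,\varpi+u_x)m\big)_x=0,\\
-\int_\R D_pH(x,\varpi+u_x)m\,dx=Q(t),
\end{cases}
\qquad u(\cdot,T)=\bar u,\quad m(\cdot,0)=\bar m .
\]
\end{problem}

Ashrafyan and Gomes \cite{AG} discretized Problem~\ref{pro} by a
Semi-Lagrangian (SL) scheme related to that of \cite{CS}, with space step $\rho$
and time step $h$. For a convex $C^2$ potential $V$ and terminal cost $\bar u$,
they obtained weak convergence along subsequences when $\rho^2/h\to0$, without a
rate. Their two tests, in which $V$ is quadratic or linear, suggest an order
close to one. Gevorgyan and Gomes \cite{GG} also observed first-order price
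errors on a quadratic benchmark, for an upwind scheme whose convergence under
refinement they leave open.

Error bounds are available for related problems. These include a finite
difference scheme for second-order MFGs \cite{BLP} and a particle method for
displacement monotone first-order MFGs \cite{MO}. Neither has a balance
condition. For the transport equation with a given velocity, upwind and forward
SL schemes have order $1/2$ in Wasserstein distances, and this order is optimal
\cite{DLV}. For quadratic $H$, the price is obtained by integrating the Lipschitz
functions $V'$ and $\bar u'$ against $m$. Thus, the transport theory points to
order $1/2$, whereas the experiments point to order one.

We show that the correct order is $3/4$. Let
\[
\eps=\min\{\rho,\rho^2/h\},
\]
which is the size of the numerical viscosity. Under the assumptions of
Section~\ref{sec:hyp}, which cover those of \cite{AG}, every discrete price
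$\varpi^h$ satisfies
\begin{equation}\label{eq:intro}
\|\varpi^h-\varpi\|_{L^\infty(0,T)}\leq C\big(h+\eps^{3/4}\big),
\end{equation}
with no relation between $\rho$ and $h$ (Theorem~\ref{thm:upper}). Conversely,
on every sufficiently fine grid, there are smooth data, satisfying the
assumptions with fixed constants, for which the time average of the price has an
error of at least $c(h+\eps^{3/4})$ (Theorem~\ref{thm:lower}). Hence, an $O(h)$
bound holds uniformly in the data exactly when $\rho=O(h^{7/6})$. The examples
depend on the grid, but we also show that, for proportional steps, generic fixed
data in an explicit class admit no order above $3/4$. If $V''$ is H\"older
continuous with exponent $\theta<1/2$, both bounds hold with $3/4+\theta/2$ in
place of $3/4$. If $\theta>1/2$, the error is $O(h+\rho)$. We do not treat
$\theta=1/2$. All results concern solutions of the discrete system, not the
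iteration used to find them.

The examples resemble a plasma echo \cite{GOM}. A ripple of wavelength $\eta$
and height of order $\eta^2$ in $\bar u$ is compatible with convexity, and it
creates a ripple of order one in the density. We place a matching ripple in $V$.
An agent feels it only for a time of order $\sqrt\eta$, when switching from
selling to buying. This moves the price by an amount of order $\eta^{3/2}$. If
$\eta$ is a small multiple of $\sqrt\eps$, the grid resolves the ripples with
many points, but numerical diffusion erases the one in the density. The scheme
then misses this part of the price.

Sections~\ref{sec:back}--\ref{sec:disc} present the model, the assumptions, and
the scheme. Section~\ref{sec:prop} gives estimates of order $1/2$. In
Section~\ref{sec:upper}, we find the cancellations between agents that lead to
\eqref{eq:intro}. Section~\ref{sec:lower} contains the examples.

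\section{Background}\label{sec:back}

We first recall the description of the equilibrium by trajectories. An agent
with assets $X$ and trading rate $\dot X=\alpha$ minimizes
\[
\int_0^T\big(l_0(\alpha)+\varpi\alpha+V(X)\big)\,dt+\bar u(X(T)).
\]
Accordingly, $H(x,p)=H_0(p)-V(x)$, where
$H_0(p)=\sup_\alpha\{-p\alpha-l_0(\alpha)\}$. Let $\Phi(t,x)$ be the optimal
trajectory starting at $x$, and let $\Psi=u_x(\Phi,t)$. Then
\begin{equation}\label{eq:exact}
\dot\Phi=-H_0'(\varpi+\Psi),\qquad
\Psi(t)=\int_t^TV'(\Phi)\,ds+\bar u'(\Phi(T)),\qquad
\int_\R\dot\Phi\,\bar m\,dx=Q .
\end{equation}

Under the assumptions below, \eqref{eq:exact} determines a unique price; see also
\cite{GS,ABGG}. Indeed, it is the optimality system for minimizing the
$\bar m$-average of the cost without the price term, subject to the balance
condition. This functional is strongly convex in
$\alpha\in L^2(dt\,\bar m\,dx)$, and the constraint is a linear surjection onto
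$L^2(0,T)$, with multiplier $\varpi$. Because $\Psi$ is bounded and Lipschitz in
time, the balance condition shows that $\varpi$ is bounded and Lipschitz.
Finally, we solve the first two equations backward and differentiate with
respect to the terminal position. By convexity, this gives
$0<\partial_x\Phi\leq1$ and $0\leq\partial_x\Psi\leq C$.

\section{Main assumptions}\label{sec:hyp}

We fix $\Lambda\geq1$ and $\theta\in[0,1]\setminus\{1/2\}$. The following
assumptions are in force throughout the paper.

\begin{hyp}\label{h1}
The function $l_0$ is convex, $H_0\in C^2(\R)$,
$\Lambda^{-1}\leq H_0''\leq\Lambda$, $\Lip(H_0'')\leq\Lambda$, and
$|H_0'(0)|\leq\Lambda$.
\end{hyp}

Thus, $\Lambda^{-1}\leq l_0''\leq\Lambda$, and $\alpha=-H_0'(p)$ is equivalent to
$l_0'(\alpha)=-p$.

\begin{hyp}\label{h2}
The functions $V,\bar u\in C^2(\R)$ are convex, and their first and second
derivatives are bounded by $\Lambda$.
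\end{hyp}

\begin{hyp}\label{h3}
The quantities $T$, $\|Q\|_\infty$, $\Lip(Q)$, and $\Lip(\bar m)$ are at most
$\Lambda$, and $\bar m$ is a probability density supported in
$[-\Lambda,\Lambda]$.
\end{hyp}

These three assumptions follow from those of \cite{AG}. Here, we read the $C^2$
bounds of that paper as bounds on derivatives, since a bounded convex function
on $\R$ is constant.

\begin{hyp}\label{h4}
For all $x\neq y$, we have $|V''(x)-V''(y)|\leq\Lambda|x-y|^\theta$.
\end{hyp}

In the main case, $\theta=0$, this last assumption is a consequence of
Assumption~\ref{h2}. Up to the end of Section~\ref{sec:upper}, the constants $C$
and those implicit in $O(\cdot)$ depend only on $\Lambda$ and $\theta$.

\section{Discretization}\label{sec:disc}

Let $\G=\rho\mathbb Z$, $h=T/N\leq1$, and $t_k=kh$. We take $\rho\leq1$ small
enough, depending on $\Lambda$, that $\rho\sum_{x\in\G}\bar m(x)\geq1/2$. For a
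function $f$ on $\G$, set
\[
I[f]=\sum_{z\in\G}f(z)\beta_z,\qquad
\beta_z(y)=\Big(1-\frac{|y-z|}\rho\Big)_+,\qquad
D^\pm f(x)=\pm\frac{f(x\pm\rho)-f(x)}\rho .
\]

\subsection{The scheme}
For $0\leq k<N$ and $x,z\in\G$, the scheme of \cite{AG} reads
\begin{align}
&u_k(x)=\min_{\alpha\in\R}\big\{I[u_{k+1}](x+h\alpha)
 +h\big(l_0(\alpha)+\varpi_k\alpha+V(x)\big)\big\},\qquad u_N=\bar u,
 \label{eq:HJ}\\
&m_{k+1}(z)=\sum_{x\in\G}\beta_z\big(x+h\alpha_k^*(x)\big)m_k(x),\label{eq:FP}\\
&\rho\sum_{x\in\G}\alpha_k^*(x)m_k(x)=Q(t_k).\label{eq:bal}
\end{align}
Here, $\alpha_k^*(x)$ is a minimizer in \eqref{eq:HJ}, and $m_0$ is the
restriction of $\bar m$ to $\G$, normalized so that $\rho\sum m_0=1$. A
\emph{discrete solution} is a solution of \eqref{eq:HJ}--\eqref{eq:bal}, that is,
a fixed point of the price iteration in \cite{AG}. Its price $\varpi^h$ is the
step function equal to $\varpi_k$ on $[t_k,t_{k+1})$. We write
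$\langle f\rangle=\rho\sum_{x\in\G}f(x)m_0(x)$. If $|f|+\Lip(f)\leq C$, then
$\langle f\rangle=\int f\bar m\,dx+O(\rho)$.

\subsection{The Markov chain}
As in \cite{DL,DLV}, we regard interpolation as random rounding. Let
$U_1,U_2,\dots$ be independent and uniform on $[0,1)$. We denote by $\E_k$ the
expectation given $U_1,\dots,U_k$, and by $\|\cdot\|_q$ the $L^q$ norm of a random
variable. An adapted control $\alpha_k$ drives the chain
\[
X_{k+1}=X_k+\rho\lfloor h\alpha_k/\rho+U_{k+1}\rfloor=X_k+h\alpha_k+\xi_{k+1}
\]
on $\G$. Since $\E_kf(X_{k+1})=I[f](X_k+h\alpha_k)$, equation \eqref{eq:HJ} is the
dynamic programming principle for this chain. For the optimal chains starting at
$X_0=x$, equations \eqref{eq:FP} and \eqref{eq:bal} say that
$\langle\E\alpha_k\rangle=Q(t_k)$.

We have $|\xi_{k+1}|\leq\rho$, $\E_k\xi_{k+1}=0$, and
$\E_k\xi_{k+1}^2=\sigma(\alpha_k)$, where
\[
\sigma(\alpha)=\rho^2\{h\alpha/\rho\}\big(1-\{h\alpha/\rho\}\big)
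\leq\min(\rho^2,\rho h|\alpha|)
\]
and $\{\cdot\}$ is the fractional part. For controls bounded by $C$, this gives
$\sigma(\alpha_k)\leq Ch\eps$. For a martingale, the $L^{10}$ norm of the maximum
is bounded by a constant times the sum of those of the conditional square
function and of the largest increment \cite[Theorem 21.1]{Bu}. Since
$\rho\leq\sqrt\eps$, we obtain, for each $n$,
\begin{equation}\label{eq:noise}
\Big\|\max_{k\geq n}|\xi_{n+1}+\dots+\xi_k|\Big\|_{10}\leq C\sqrt\eps .
\end{equation}

\section{Some properties and estimates}\label{sec:prop}

In this section, we compare the optimal chains with deterministic trajectories.
We set
\[
\gamma=h+\rho,\qquad \nu=\min\{3/2+\theta,2\},\qquad
\delta=\sqrt\eps+\gamma^{1/\nu}.
\]
Because $\rho\leq\max\{h,\eps\}$, we have
$\gamma\leq\delta^\nu\leq C(h+\eps^{\nu/2})$. The first lemma is a discrete maximum
principle. It includes a short proof of existence, which was obtained in
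\cite{AG} by a fixed point argument.

\begin{lemma}\label{lem:basic}
For any vector $(\varpi_k)$, the functions $I[u_k]$ are convex and the minimizers
in \eqref{eq:HJ} are unique. Along the optimal chain starting at any node and any
time, the process
$P_k=\E_k\big[h\sum_{l=k}^{N-1}V'(X_l)+\bar u'(X_N)\big]$ satisfies
\begin{equation}\label{eq:PMP}
|D^\pm u_k(X_k)-P_k|\leq C\rho,\quad |P_{k+1}-P_k|\leq C\gamma,\quad
\alpha_k=-H_0'(\varpi_k+P_k)+O(\gamma).
\end{equation}
Moreover, discrete solutions exist, and each of them satisfies
$|\varpi_k|+|\alpha_k^*|\leq C$.
\end{lemma}

\begin{proof}
If $I[u_{k+1}]$ is convex, the expression minimized in \eqref{eq:HJ} is convex in
$(x,\alpha)\in\R^2$ and strongly convex in $\alpha$. The first claim follows by
induction. Using the controls of the optimal chain from $X_k\pm\rho$ shifts its
whole trajectory by $\pm\rho$. Hence,
$u_k(X_k\pm\rho)\leq u_k(X_k)\pm\rho P_k+C\rho^2$. Together with
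$D^-u_k\leq D^+u_k$, this gives the first estimate in \eqref{eq:PMP}.

By optimality, $\alpha_k=-H_0'(\varpi_k+g)$ for some
$g\in\partial I[u_{k+1}](X_k+h\alpha_k)$. The node $X_{k+1}$ is either
$X_k+h\alpha_k$ or an endpoint of the open cell containing that point. Thus, $g$
lies between $D^-u_{k+1}(X_{k+1})$ and $D^+u_{k+1}(X_{k+1})$, and
$|g-P_{k+1}|\leq C\rho$. Applying $\E_k$ gives $|g-P_k|\leq C\gamma$. This proves
\eqref{eq:PMP}.

The function $F=\langle u_0\rangle-h\sum_k\varpi_kQ(t_k)$ of the price vector is a
minimum of affine functions. The optimal controls are unique, and hence
continuous in the price. Therefore, $F$ is differentiable, with partial
derivatives $h(\langle\E\alpha_k\rangle-Q(t_k))$. The controls
$Q(t_k)-\operatorname{sign}\varpi_k$ show that $F\to-\infty$ at infinity. A
maximizer of $F$ gives a discrete solution. Finally, $|P_k|\leq C$, so the last
bound follows from \eqref{eq:PMP} and the balance condition.
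\end{proof}

We now fix a discrete solution. Our goal is to bound the price error by
$C\delta^\nu$. Since both prices are bounded, we may assume that $\delta\leq1/2$
in this section and the next.

The \emph{polygon} of $x\in\R$ is the solution $(y_k(x),p_k(x))$ of
\begin{equation}\label{eq:poly}
p_{k+1}=p_k-hV'(y_k),\qquad y_{k+1}=y_k+hv_k,\qquad
v_k=-H_0'(\varpi_k+p_{k+1}),
\end{equation}
with $y_0=x$ and $p_N=\bar u'(y_N)$. Solving backward, we find by induction that
$1\leq\partial y_k/\partial y_N\leq C$ and $0\leq\partial p_k/\partial y_N\leq C$,
and that both derivatives are nonincreasing in $k$. Thus, the polygon is well
defined, $|p_k|+|v_k|\leq C$, and
\begin{equation}\label{eq:mono}
C^{-1}\leq y_k'(x)\leq1,\qquad 0\leq p_N'(x)\leq\dots\leq p_0'(x)\leq C .
\end{equation}
Let $\ell_{n,x}$ be the affine function with slope $p_n(x)$ whose value at
$y_n(x)$ is the cost of the polygon from step $n$ on. We measure the local
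curvature of the value function by
\[
\omega_n(x,s)=p_n(x+s)-p_n(x-s),\qquad
\Omega_n(x)=\sum_{j\geq0}16^{-j}\omega_n(x,2^j\delta).
\]
Then $\Omega_n\leq C\delta$, and $\omega_n(x,s)\leq16(1+s/\delta)^4\Omega_n(x)$
for all $s\geq0$.

\begin{lemma}\label{lem:tangent}
Let $x,x'\in\R$, $z\in\G$, and $0\leq n\leq N$.
\begin{enumerate}
\item[i.] $\ell_{n,x'}(z)-\ell_{n,x}(z)\leq(p_n(x')-p_n(x))(z-y_n(x))$.
\item[ii.] With $\Xi=(1+|z-y_n(x)|/\delta)^5$,
\[
0\leq u_n(z)-\ell_{n,x}(z)\leq C\delta\,\Omega_n(x)\,\Xi,\qquad
|D^\pm u_n(z)-p_n(x)|\leq C\Omega_n(x)\,\Xi .
\]
\item[iii.] If $x\in\G$, the optimal chain with $X_0=x$ satisfies, for all $k$,
\[
\|X_k-y_k(x)\|_{10}+\|P_k-p_k(x)\|_{10}\leq C\delta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a controlled path, with or without rounding, that starts at a given
point at step $n$. Let $Z_k=X_k-y_k(x)$. We replace $l_0$, $V$, and $\bar u$ by
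their tangent lines along the polygon. Since $l_0'(v_k)+\varpi_k=-p_{k+1}$, the
expected cost becomes the cost of the polygon plus
\[
\E\Big[\sum_{k=n}^{N-1}\big((p_k-p_{k+1})Z_k-p_{k+1}(Z_{k+1}-Z_k)\big)
+p_NZ_N\Big]=p_nZ_n .
\]
By convexity, the true expected cost is at least $\ell_{n,x}(X_n)$. This gives
$u_n\geq\ell_{n,x}$. Taking one polygon as a competitor for another, we also get
$\ell_{n,x'}(y_n(x))\leq\ell_{n,x}(y_n(x))$, which is (i).

Next, start the chain at $z$ with the controls $v_k(x)$, and let
$Z^*=\max_k|Z_k|$. By \eqref{eq:mono}, the remainder of $V$ at step $k$ is at most
\[
Z^*\big(V'(y_k+Z^*)-V'(y_k-Z^*)\big)
\leq Z^*\big(V'(y_k(x+CZ^*))-V'(y_k(x-CZ^*))\big).
\]
The same holds for $\bar u$, and there is no remainder for $l_0$. Summing, we get
$u_n(z)-\ell_{n,x}(z)\leq\E[Z^*\omega_n(x,CZ^*)]$. The first estimate in (ii) now
follows from \eqref{eq:noise}. The grid function $f=u_n-\ell_{n,x}$ is convex and
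nonnegative. Hence, $-f(z-d)\leq d\,D^\pm f(z)\leq f(z+d)$ for a multiple
$d\in[\delta/2,\delta]$ of $\rho$. This gives the second estimate.

For (iii), we apply (ii) at step $k$ to the polygon through $X_k$. With
\eqref{eq:PMP} and \eqref{eq:mono}, this yields
$|P_k-p_k(x)|+|\alpha_k-v_k(x)|\leq C(\delta+|X_k-y_k(x)|)$. We conclude by
Gronwall's inequality and \eqref{eq:noise}.
\end{proof}

Estimate \eqref{eq:PMP} and Lemma~\ref{lem:tangent} use the balance condition
only through the bound on the price. Thus, they remain valid when the horizon and
the terminal cost $(N,\bar u)$ are replaced by $(n,\ell_{n,x})$.

The next lemma reduces the price error to an error in demand. Its proof is the
usual monotonicity estimate for Hamiltonian systems; compare \cite{MO}.

\begin{lemma}\label{lem:stab}
Let $d=\gamma+\max_k|\langle\E\alpha_k-v_k\rangle|$. Then
$\|\varpi^h-\varpi\|_\infty\leq Cd$. In particular,
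$\|\varpi^h-\varpi\|_\infty\leq C\delta$.
\end{lemma}

\begin{proof}
Set $z_k=y_k-\Phi(t_k)$, $\pi_k=p_k-\Psi(t_k)$, $e_k=\varpi_k-\varpi(t_k)$,
$w_k=(z_{k+1}-z_k)/h$, and $\mathcal D^2=h\sum_k\langle w_k^2\rangle$. From
\eqref{eq:exact} and \eqref{eq:poly},
\[
w_k=-b_k(e_k+\pi_{k+1})+O(h),\qquad |\langle w_k\rangle|\leq Cd,\qquad
\langle z_k^2+\pi_k^2\rangle^{1/2}\leq C(\mathcal D+h),
\]
where $\Lambda^{-1}\leq b_k(x)\leq\Lambda$. Hence, $|e_k|\leq C(\mathcal D+d)$. By
convexity, $z_N\pi_N\geq0$ and $z_k(\pi_{k+1}-\pi_k)\leq Ch^2|z_k|$. Since $z_0=0$,
\[
0\leq\langle z_N\pi_N\rangle
\leq h\sum_k\langle w_k\pi_{k+1}\rangle+Ch(\mathcal D+h)
\leq-\Lambda^{-1}\mathcal D^2+Cd(\mathcal D+d).
\]
Thus, $\mathcal D\leq Cd$ and $|e_k|\leq Cd$. The first claim follows because
$\varpi$ is Lipschitz. Finally, $d\leq C\delta$ by \eqref{eq:PMP} and
Lemma~\ref{lem:tangent}(iii).
\end{proof}

\section{Convergence rate}\label{sec:upper}

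We now improve the bound on the error in demand from $\delta$ to $\delta^\nu$.
There are two cancellations. The first comes from summation by parts in time and
removes the roughness of $V''$, except when the agent trades slowly. The second
comes from summation by parts over the agents and removes the roughness of the
future cost. Throughout the section, we fix a step $0\leq n<N$.

\subsection{Averaging in time}
Let $v_k^\circ(x)=-H_0'(\varpi(t_k)+p_k(x))$. By Lemma~\ref{lem:stab},
\begin{equation}\label{eq:vcirc}
|v_k^\circ-v_k|\leq C\delta,\qquad |v_{k+1}^\circ-v_k^\circ|\leq Ch .
\end{equation}
Let $\mathcal R$ be the set of numbers $2^j\delta\leq1$ with $j\geq0$. Since
$\theta\neq1/2$, we have
$\sum_{r\in\mathcal R}\delta r^{\theta-1/2}\leq C\delta^{\nu-1}$. We measure the
time during which an agent trades slowly by
\[
B(x)=\delta^{\nu-1}+\sum_{r\in\mathcal R}\delta r^{\theta-1}
\sum_{k<n}h\,\chi_r(v_k^\circ(x)),\qquad \chi_r(v)=\frac r{r+v^2}.
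\]
The elementary inequality
\begin{equation}\label{eq:peetre}
\chi_r(v')\leq2\big(1+|v-v'|^2/r\big)\chi_r(v)
\end{equation}
shows that $B(x')\leq CB(x)$ if $|x-x'|\leq\delta$. Moreover,
$\delta\leq B\leq C$.

The function $B$ need not be small on average. However, where the value function
has curvature, neighboring agents have different velocities, so few of them are
slow. This gives the following weighted bound.

\begin{lemma}\label{lem:weight}
We have
\[
\rho\sum_{x\in\G}B(x)\Omega_n(x)\leq C\delta^\nu,\qquad
\sum_{x\in\G}B(x)\omega_n(x,\rho)\leq C\delta^{\nu-1}.
\]
\end{lemma}

\begin{proof}
Let $s\geq\rho$ and $k<n$. By \eqref{eq:mono}, $v_k^\circ$ is monotone and
Lipschitz, and $p_n'\leq p_k'\leq\Lambda|(v_k^\circ)'|$. We write
$\omega_n(x,s)=\int_{x-s}^{x+s}p_n'$ and use \eqref{eq:peetre}. For
$r\in\mathcal R$, this gives
\[
\rho\sum_{x\in\G}\chi_r(v_k^\circ(x))\,\omega_n(x,s)
\leq Cs\Big(1+\frac{s^2}\delta\Big)\int_\R\chi_r(v_k^\circ)|(v_k^\circ)'|\,dx
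\leq Cs\Big(1+\frac{s^2}\delta\Big)\sqrt r .
\]
Also, $\rho\sum_x\omega_n(x,s)\leq Cs$ because $p_n$ is bounded. Hence,
$\rho\sum_xB(x)\omega_n(x,s)\leq C\delta^{\nu-1}s(1+s^2/\delta)$. Taking
$s=2^j\delta$ and summing with the weights $16^{-j}$ gives the first bound.
Taking $s=\rho$ gives the second.
\end{proof}

We say that an adapted process $(X_k,P_k)_{k\leq n}$ \emph{follows} the polygon
of $x$ if
\begin{gather*}
\|X_k-y_k(x)\|_2+\|P_k-p_k(x)\|_2\leq C\delta,\qquad
\E_kP_{k+1}=P_k-hV'(X_k),\\
\E_kX_{k+1}=X_k-hH_0'(\varpi_k+P_k)+O(h\gamma),\qquad
\E_k|X_{k+1}-\E_kX_{k+1}|^2\leq Ch\delta^2 .
\end{gather*}
Both the polygon itself and the optimal chain have this property. The linearized
system along the polygon is
\begin{equation}\label{eq:lin}
z_{k+1}=z_k-hc_k\pi_k,\qquad \pi_{k+1}=\pi_k-ha_kz_k,
\end{equation}
where $c_k=H_0''(\varpi_k+p_k)$ and $a_k=\int_0^1V''(y_k+shv_k)\,ds$. Let $M(x)$
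be the value of $\pi_n$ when $(z_0,\pi_0)=(0,1)$. Since $a_k,c_k\geq0$, we have
$1\leq M\leq C$.

The next lemma justifies this linearization. The gain from integrating a rough
force along trajectories was exploited by Champagnat and Jabin \cite{CJ}, and the
separation of small and large velocities is that of averaging lemmas \cite{GLPS}.

\begin{lemma}\label{lem:lin}
Let $(X,P)$ and $(\hat X,\hat P)$ follow the polygon of $x$, with $X_0=\hat X_0$.
Set $z_k=\E(X_k-\hat X_k)$, $\pi_k=\E(P_k-\hat P_k)$, and
$\mu=\max_k\|X_k-\hat X_k\|_2$. Then
\begin{equation}\label{eq:linest}
|\pi_n-M(x)\pi_0|\leq C\big(\mu B(x)+\delta^\nu\big),\qquad
|z_n|\leq C\big(|\pi_0|+\mu B(x)+\delta^\nu\big).
\end{equation}
Moreover, $|M(x')-M(x)|\leq CB(x)$ whenever $|x-x'|\leq\delta$.
\end{lemma}

\begin{proof}
Let $V^{(\delta)}=V$. For the other $r\in\mathcal R$, let $V^{(r)}$ be the
mollification of $V$ at scale $r$, and let $V^{(r)}=0$ for $r>1$. Then
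$V=\sum_{r\in\mathcal R}V_r$, where $V_r=V^{(r)}-V^{(2r)}$. By
Assumptions~\ref{h2} and \ref{h4}, $|V_r''|\leq Cr^\theta$, and
$|V_r'''|\leq Cr^{\theta-1}$ if $r>\delta$. Fix $r$ and set
$R(y,z)=V_r(y+z)-V_r(y)-V_r'(y)z$. Then
\[
|R_z|\leq Cr^\theta|z|,\qquad |R_{zz}|\leq Cr^\theta,\qquad
|R_{yz}|\leq Cr^{\theta-1}(\delta+|z|).
\]
With $Z_k=X_k-y_k$ and $\hat Z_k=\hat X_k-y_k$, define
\begin{align*}
F_k&=\E\big[R(y_k,Z_k)-R(y_k,\hat Z_k)\big],\\
f_k&=\int_0^1\E\big[R_y(y_k+shv_k,Z_k)-R_y(y_k+shv_k,\hat Z_k)\big]\,ds .
\end{align*}
By the Cauchy--Schwarz inequality, $|F_k|\leq Cr^\theta\delta\mu$ and
$|f_k|\leq Cr^{\theta-1}\delta\mu$.

We have $\|\E_k(Z_{k+1}-Z_k)\|_2\leq Ch\delta$ and
$\E|Z_{k+1}-Z_k|^2\leq Ch\delta^2$. Taylor's formula in $z$ therefore gives
$\E[R(y_{k+1},Z_{k+1})-R(y_{k+1},Z_k)]=O(hr^\theta\delta^2)$, and likewise for
$\hat Z$. The remaining part of $F_{k+1}-F_k$ is exactly $hv_kf_k$. Using
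\eqref{eq:vcirc}, $\mu\leq C\delta$, and $\delta\leq r$, we obtain
\[
hv_k^\circ f_k=F_{k+1}-F_k+O(hr^\theta\delta^2).
\]
Let $\psi_r(v)=v/(r+v^2)$. Then $1=\chi_r(v)+v\psi_r(v)$,
$|\psi_r|\leq r^{-1/2}$, and $|\psi_r'|\leq\chi_r/r$. By \eqref{eq:vcirc} and
\eqref{eq:peetre},
$|\psi_r(v_{k+1}^\circ)-\psi_r(v_k^\circ)|\leq Ch\chi_r(v_k^\circ)/r$. Summation by
parts gives, for $j\leq n$,
\begin{align*}
\Big|\sum_{k<j}hf_k\Big|
&\leq\sum_{k<j}h\chi_r(v_k^\circ)|f_k|
+\Big|\sum_{k<j}\psi_r(v_k^\circ)(F_{k+1}-F_k)\Big|+Cr^{\theta-1/2}\delta^2\\
&\leq C\mu\,\delta r^{\theta-1}\sum_{k<n}h\chi_r(v_k^\circ)
+Cr^{\theta-1/2}\delta^2 .
\end{align*}
The sum of $f_k$ over $r\in\mathcal R$ equals
$\E[V'(X_k)-V'(\hat X_k)]-a_kz_k+O(h)$. Consequently,
\[
\pi_j=\pi_0-h\sum_{k<j}a_kz_k+O(\mu B+\delta^\nu),\qquad
z_j=-h\sum_{k<j}c_k\pi_k+O(\delta^\nu).
\]
The second identity follows by expanding $H_0'$ at $\varpi_k+p_k$, because $H_0''$
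is Lipschitz and $\delta^2+\gamma\leq2\delta^\nu$. Comparing with \eqref{eq:lin} by
Gronwall's inequality, we get \eqref{eq:linest}.

For the last claim, solve \eqref{eq:poly} forward from $(x',p_0(x')+\delta)$ and
from $(x',p_0(x'))$. Both solutions follow the polygons of $x$ and of $x'$, and
$\pi_0=\delta$. Applying \eqref{eq:linest} at $x$ and at $x'$ gives
$\delta|M(x)-M(x')|\leq C\delta B(x)$.
\end{proof}

\subsection{Averaging over the agents}
For $x\in\G$, let $(X,P,\alpha)$ be the optimal chain from $x$. We compare it
with the optimal chain $(\hat X,\hat P,\hat\alpha)$ from $x$ for the problem with
horizon $n$, the same price, and the affine terminal cost $\ell_{n,x}$. Both
chains are driven by the same variables $U_k$. The two problems have the same
polygon from $x$ up to step $n$, so both chains follow it. Moreover,
$\hat P_n=p_n(x)$. Let $\mathcal W(x)$ be the optimal cost of the second chain,
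and set
\[
\Gamma(x)=u_0(x)-\mathcal W(x),\qquad \pi_0(x)=P_0-\hat P_0 .
\]
The next lemma shows that $\pi_0$ behaves like the derivative of the small
function $\Gamma$.

\begin{lemma}\label{lem:aux}
For every $x\in\G$,
\begin{gather}
|\E P_n-p_n-M\pi_0|\leq C(B\Omega_n+\delta^\nu),\qquad
|\pi_0|\leq C(\Omega_n+\delta^\nu),\label{eq:aux1}\\
0\leq\Gamma\leq C\delta\,\Omega_n,\label{eq:aux2}\\
\pm\rho\,\pi_0(x)\leq\Gamma(x\pm\rho)-\Gamma(x)+C\rho^2
+C\delta B(x)\omega_n(x,\rho).\label{eq:aux3}
\end{gather}
\end{lemma}

\begin{proof}
We write $\Delta$ for differences between the two chains and set
$\mathcal D^2=h\sum_{k<n}\E|\Delta\alpha_k|^2$. Since rounding is monotone,
$\E_k|\Delta\xi_{k+1}|\leq2h|\Delta\alpha_k|$. Thus,
$\E|\Delta\xi_{k+1}|^2\leq4\rho h\,\E|\Delta\alpha_k|$, and
$\mu=\max_k\|\Delta X_k\|_2\leq C(\mathcal D+\rho)$. By \eqref{eq:PMP} and the
convexity of $V$,
\begin{align*}
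\E[\Delta X_{k+1}\Delta P_{k+1}-\Delta X_k\Delta P_k]
&\leq\E[(h\Delta\alpha_k+\Delta\xi_{k+1})\Delta P_{k+1}]\\
&\leq h\,\E[\Delta\alpha_k\Delta P_k]+Ch\gamma\,\E|\Delta\alpha_k|\\
&\leq-\Lambda^{-1}h\,\E|\Delta\alpha_k|^2+Ch\gamma\,\E|\Delta\alpha_k| .
\end{align*}
Summing, we get
$\mathcal D^2\leq C\gamma\mathcal D+C(\mathcal D+\rho)\|\Delta P_n\|_2$. By
\eqref{eq:PMP} and Lemma~\ref{lem:tangent}(ii)--(iii),
$\|\Delta P_n\|_2\leq C(\Omega_n+\rho)$. Therefore, $\mu\leq C(\Omega_n+\gamma)$.
Now, Lemma~\ref{lem:lin} gives the first estimate in \eqref{eq:aux1}. The second
follows from it, since $M\geq1$ and $B\leq C$.

Because $u_n\geq\ell_{n,x}$, we have $\Gamma\geq0$. Using the controls $\hat\alpha$
in the original problem gives $\Gamma\leq\E(u_n-\ell_{n,x})(\hat X_n)$. Hence,
\eqref{eq:aux2} follows from Lemma~\ref{lem:tangent}(ii) and from part (iii)
applied to $\hat X$.

Next, we apply Lemma~\ref{lem:lin} to $(\hat X,\hat P)$ and the polygon. Their
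momenta agree at step $n$, so their initial momenta differ by $O(\delta B)$.
Thus, $|\E\hat X_n-y_n|\leq C\delta B$. Let $x'=x\pm\rho$, and use the controls
$\hat\alpha$ in the problem that defines $\mathcal W(x')$. The resulting chain is
$\hat X\pm\rho$. By Lemma~\ref{lem:tangent}(i),
\begin{align*}
\mathcal W(x')-\mathcal W(x)
&\leq\pm\rho\hat P_0+C\rho^2+(p_n(x')-p_n(x))(\E\hat X_n-y_n(x))\\
&\leq\pm\rho\hat P_0+C\rho^2+C\delta B(x)\omega_n(x,\rho).
\end{align*}
Since $u_0(x')-u_0(x)=\pm\rho P_0+O(\rho^2)$, this proves \eqref{eq:aux3}.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{h1}--\ref{h4} hold with
$\theta\in[0,1]\setminus\{1/2\}$, and let $\rho,h$ be as in
Section~\ref{sec:disc}. There is $C=C(\Lambda,\theta)$ such that every discrete
solution satisfies
\[
\|\varpi^h-\varpi\|_{L^\infty(0,T)}\leq
\begin{cases}
C\big(h+\eps^{3/4+\theta/2}\big),&0\leq\theta<1/2,\\
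C(h+\eps),&1/2<\theta\leq1.
\end{cases}
\]
In particular, Assumptions~\ref{h1}--\ref{h3} imply \eqref{eq:intro}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:stab}, it suffices to prove that
$\langle\E\alpha_n-v_n\rangle=O(\delta^\nu)$. Let $w=m_0c_nM\geq0$. We expand $H_0'$
in \eqref{eq:PMP} and use \eqref{eq:aux1} and Lemma~\ref{lem:weight}:
\[
\langle\E\alpha_n-v_n\rangle=-\langle c_n(\E P_n-p_n)\rangle+O(\delta^\nu)
=-\rho\sum_{x\in\G}w\,\pi_0+O(\delta^\nu).
\]
The functions $m_0$ and $c_n$ are bounded and Lipschitz. Hence,
Lemma~\ref{lem:lin} gives $|w(x')-w(x)|\leq CB(x)$ for nodes with
$|x-x'|\leq\delta$. Let $K=\lfloor\delta/\rho\rfloor\geq1$ and
$\bar w(x)=K^{-1}\sum_{j=0}^{K-1}w(x+j\rho)$. Then $\bar w$ is nonnegative,
bounded, and supported in $[-\Lambda-1,\Lambda+1]$, and
\[
|\bar w-w|\leq CB,\qquad |\bar w(x\pm\rho)-\bar w(x)|\leq C\rho B(x)/\delta .
\]
By \eqref{eq:aux1} and Lemma~\ref{lem:weight},
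$\rho\sum|\bar w-w||\pi_0|\leq C\delta^\nu$. Finally, we multiply \eqref{eq:aux3} by
$\bar w$ and sum by parts. Using \eqref{eq:aux2} and Lemma~\ref{lem:weight}, we get
\begin{align*}
\pm\rho\sum_x\bar w\,\pi_0
&\leq\sum_x\big(\bar w(x\mp\rho)-\bar w(x)\big)\Gamma(x)+C\rho
+C\delta\sum_xB(x)\omega_n(x,\rho)\\
&\leq C\rho\sum_xB\,\Omega_n+C\delta^\nu\leq C\delta^\nu .\qedhere
\end{align*}
\end{proof}

\section{Lower bounds}\label{sec:lower}

We now show that the first estimate in Theorem~\ref{thm:upper} cannot be
improved. Let $T=1$, $l_0(\alpha)=\alpha^2/2$, and $\kappa=10^{-3}$. Fix any smooth
probability density $\bar m$ supported in $[-1,1]$. Let $\mathcal K$ be the set of
triples $\mathbf d=(V,\bar u,q)$, with $V,\bar u\in C^2(\R)$ and $q\in\R$, such
that
\begin{equation}\label{eq:K}
|V'|,\ |\bar u'|,\ |q|\leq\kappa,\qquad 0\leq V'',\ \bar u''\leq\kappa .
\end{equation}
The associated supply is $Q(t)=t-1/2+q$. These data satisfy
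Assumptions~\ref{h1}--\ref{h3} with a common $\Lambda$. We identify functions that
differ by a constant, and we use locally uniform convergence of the first two
derivatives. Then $\mathcal K$ is completely metrizable. We study the smallest
error in the average price,
\[
\mathcal E_{\rho,h}(\mathbf d)=\min\Big|\int_0^1(\varpi^h-\varpi)\,dt\Big|,
\]
where the minimum is over the compact set of discrete prices for $\mathbf d$.

\subsection{The perturbed data}
For data in $\mathcal K$, system \eqref{eq:exact} gives
\begin{equation}\label{eq:quad}
\varpi=-Q-\int\Psi\bar m\,dx,\qquad \dot\Phi=Q-\Psi+\int\Psi\bar m\,dx .
\end{equation}
Hence, $|\dot\Phi-t+1/2|\leq5\kappa$, $|\ddot\Phi-1|\leq2\kappa$, and
$1-2\kappa\leq\partial_x\Phi\leq1$.

A \emph{base} is a smooth triple $(V_0,\bar u_0,q_0)$ for which all inequalities in
\eqref{eq:K} are strict at every point. One example is
\begin{equation}\label{eq:base}
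V_0(y)=\bar u_0(y)=\tfrac\kappa2\sqrt{1+y^2},\qquad q_0=0 .
\end{equation}
Mollification, followed by a convex combination with this example, shows that
bases are dense in $\mathcal K$. Fix a base. From now on, constants may depend on
it and on $\bar m$. Its solution $(\Phi_0,\Psi_0)$ is smooth, by repeated use of
\eqref{eq:exact} and \eqref{eq:quad}. Each agent has a unique turning time
$t^*(x)$, at which $\dot\Phi_0=0$, and $|t^*-1/2|\leq5\kappa$. Define smooth
functions $\Theta$ and $S$ by
\[
\Theta(x)=\Phi_0(t^*(x),x)=S(\Phi_0(1,x)).
\]
Then $\Theta'=\partial_x\Phi_0(t^*,x)\geq1/2$ and $|S'-1|\leq3\kappa$.

Let $0\leq\phi\leq1$ be smooth, compactly supported, and equal to one on $[-3,3]$.
For small $\eta>0$, the ripples
\[
V_1(y)=\eta^2\phi(y)\cos\frac y\eta,\qquad
\bar u_1(y)=-\eta^2\phi(y)\cos\Big(\frac{S(y)}\eta+\frac\pi4\Big)
\]
have first derivatives bounded by $2\eta$ and second derivatives bounded by $2$.
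For sufficiently small $b\in(0,\kappa]$ and $\eta$, the data
\[
\mathbf d(a,s)=(V_0+aV_1,\ \bar u_0+b\bar u_1,\ q_0+s\eta),\qquad
0\leq a\leq b,\quad 0\leq s\leq2\pi,
\]
belong to $\mathcal K$. For each $(a,s)$, we choose a discrete solution that
attains $\mathcal E_{\rho,h}$. We measure the exposure of the exact and the
discrete populations to the ripple $V_1$ by
\[
J(a,s)=\eta^{-2}\int_\R\int_0^1V_1(\Phi)\,dt\,\bar m\,dx,\qquad
J^h(a,s)=\eta^{-2}\Big\langle h\sum_{k<N}\E V_1(X_k)\Big\rangle .
\]

\subsection{The exact solution}
The next lemma shows that $J$ has size $\sqrt\eta$ and changes sign when the supply
is shifted by $2\pi\eta$.

\begin{lemma}\label{lem:echo}
For every sufficiently small $b>0$, and then for all sufficiently small $\eta$,
\[
J(a,0)-J(a,2\pi)\geq b\sqrt\eta/10\qquad\text{for all }a\in[0,b].
\]
\end{lemma}

\begin{proof}
For $|x|\leq1$, set $\zeta=(\Phi-\Phi_0)/\eta$ and $w=(\Psi-\Psi_0)/\eta$. Then
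\[
\dot\zeta=e(t)-w,\qquad e=s+\int w\,\bar m\,dx,\qquad
|w|\leq2\kappa\sup|\zeta|+4b .
\]
It follows that $|\zeta|\leq7$ and $|\dot\zeta-s|\leq36\kappa$.

We use two classical facts about oscillatory integrals \cite[Chapter VIII]{St}.
Suppose that $|A|+|\dot A|\leq C$. By van der Corput's lemma, the integral of
$Ae^{i\Phi_0/\eta}$ over any subinterval of $[0,1]$ is $O(\sqrt\eta)$. By stationary
phase,
\[
\int_0^1Ae^{i\Phi_0/\eta}\,dt=\sqrt\eta\,\lambda A(t^*)e^{i\vartheta}+O(\eta^{2/3}),
\quad \lambda=\Big(\frac{2\pi}{\ddot\Phi_0(t^*)}\Big)^{1/2},\quad
\vartheta=\frac\Theta\eta+\frac\pi4 .
\]
Here, the term $A-A(t^*)$ is bounded directly on $|t-t^*|\leq\eta^{1/3}$ and is
integrated by parts elsewhere. Taking $A=e^{i\zeta}$, we obtain
\begin{equation}\label{eq:J}
J=\sqrt\eta\int\lambda\cos\big(\vartheta+\zeta(t^*)\big)\bar m\,dx+O(\eta^{2/3}),
\end{equation}
and also $\eta^{-1}\int_t^1V_1'(\Phi)\,dt'=O(\sqrt\eta)$. Therefore,
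\[
w(t)=\int_t^1V_0''(\Phi_0)\zeta\,dt'+\bar u_0''(\Phi_0(1))\zeta(1)+bf+O(\sqrt\eta),
\qquad f=S'\sin\big(\vartheta+S'\zeta(1)\big),
\]
where $S'$ is evaluated at $\Phi_0(1,x)$.

Let $L_x\zeta$ be the primitive, vanishing at $t=0$, of the first two terms on the
right-hand side. The operator $L_x$ on $C([0,1])$ has norm at most $2\kappa$ and is
Lipschitz in $x$. Hence,
\[
\zeta=\bar\zeta-bfG+O(\sqrt\eta),\qquad
\bar\zeta=(1+L_x)^{-1}\Big[\int_0^te\Big],\qquad G=(1+L_x)^{-1}[t].
\]
Since $e$ is bounded and independent of $x$, the functions $\bar\zeta$ and $G$ are
bounded and Lipschitz in $(t,x)$, uniformly in $a,s,b,\eta$. Moreover,
$|G-t|\leq3\kappa$, and $|\bar\zeta-st|\leq40\kappa$ for small $\eta$. Taylor's
formula gives
\begin{align*}
\cos(\vartheta+\zeta(t^*))={}&\cos(\vartheta+\bar\zeta(t^*))\\
&+bS'G(t^*)\sin(\vartheta+\bar\zeta(t^*))\sin(\vartheta+S'\bar\zeta(1))
+O(b^2+\sqrt\eta).
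\end{align*}
We insert this into \eqref{eq:J} and write the product of sines as a difference of
cosines. Because $\Theta'\geq1/2$, integration by parts in $x$ shows that the terms
containing $\vartheta$ have integrals of size $O(\eta)$. What remains is
\[
\frac J{\sqrt\eta}=\frac b2\int\lambda S'G(t^*)
\cos\big(S'\bar\zeta(1)-\bar\zeta(t^*)\big)\bar m\,dx+O(b^2+\eta^{1/6}).
\]
We have $\lambda S'G(t^*)\geq1/4$ and
$|S'\bar\zeta(1)-\bar\zeta(t^*)-s/2|\leq150\kappa$. Thus, the cosine is at least
$1/2$ for $s=0$ and at most $-1/2$ for $s=2\pi$. The two main terms differ by at
least $b/8$, which proves the claim.
\end{proof}

\subsection{The discrete solution}
We next choose the wavelength so that the scheme loses this effect. For
$0<\tau<1/4$, set
\begin{equation}\label{eq:eta}
\Sigma=\min\{\rho\tau^2,\rho^2\tau/h\},\qquad \eta=\sqrt{\tau\Sigma}.
\end{equation}
Then $\tau^{3/2}\sqrt\eps\leq\eta\leq\sqrt\eps$. In the next proof, we freeze the
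drift over a short time and use only the noise in that interval, as in \cite{FP}.

\begin{lemma}\label{lem:damp}
Fix $\tau$, let $\eta$ be given by \eqref{eq:eta}, and let $(\rho,h)\to0$ with
$h\leq\eps^{3/4}$. Then
\[
|J^h(a,s)|\leq\big(C\sqrt\tau+o(1)\big)\sqrt\eta
\]
uniformly in $(a,s)$, where $C$ is independent of $\tau$.
\end{lemma}

\begin{proof}
Note that $\gamma\leq2\eps^{3/4}=o(\eta)$.

\emph{Step 1. Comparison with the base.} By \eqref{eq:PMP} and the balance
condition, $\alpha_k=Q(t_k)-P_k+\langle\E P_k\rangle+O(\gamma)$. Let $\mathcal D$ be
the maximum of $\|\alpha_k-\dot\Phi_0(t_k)\|_2$ over $k$ and the initial nodes
$|x|\leq1$. By \eqref{eq:noise} and the bounds on the ripples,
\[
\|X_k-\Phi_0(t_k)\|_2\leq\mathcal D+C\sqrt\eps,\qquad
\|P_k-\Psi_0(t_k)\|_2\leq2\kappa\mathcal D+C\sqrt\eps .
\]
Comparing with \eqref{eq:quad}, we get
$\mathcal D\leq4\kappa\mathcal D+C\sqrt\eps$. Hence, $\mathcal D\leq C\sqrt\eps$.

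\emph{Step 2. Reduction to the turning time.} Set
$A_k=\E e^{i(X_k-\Phi_0(t_k))/\eta}$. By Step 1, the probability that $|X_k|>3$ is
$O(\eps)$. Thus,
\[
J^h=\operatorname{Re}\Big\langle h\sum_{k<N}A_ke^{i\Phi_0(t_k)/\eta}\Big\rangle
+O(\eps).
\]
Moreover, $|A_{k+1}-A_k|\leq Ch(\sqrt\eps/\eta+\eps/\eta^2)\leq C_\tau h$. The
Kusmin--Landau inequality \cite[Theorem 2.1]{GK} states that
$|\sum_ke^{ig(k)}|\leq C/\beta$ over any interval on which $g'$ is monotone and
$0<\beta\leq|g'|\leq1$. Hence, $h\sum e^{i\Phi_0(t_k)/\eta}=O(\eta/d)$ over any time
interval at distance at least $d$ from $t^*$. Taking $d=\sqrt\eta$ shows that the
full sum is $O(\sqrt\eta)$. Let $j$ be the last index with $t_j\leq t^*$. We bound
the contribution of $A_k-A_j$ directly on $|t_k-t^*|\leq\eta^{1/3}$, and we sum by
parts elsewhere. This gives
\[
\Big|h\sum_{k<N}A_ke^{i\Phi_0(t_k)/\eta}\Big|
\leq C\sqrt\eta\,|A_j|+C_\tau\eta^{2/3}.
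\]
It remains to show that $|A_j|=|\E e^{iX_j/\eta}|\leq C\sqrt\tau+o(1)$.

\emph{Step 3. Damping.} Let $j_0$ be the first index with $t_{j_0}\geq t^*-\tau$,
and set $\sigma_k=\sigma(\dot\Phi_0(t_k))$. Below, sums are over $j_0\leq k<j$. The
function $\sigma$ is even and $\rho h$-Lipschitz. For $v>0$, the quantity
$h^{-1}\int_0^v\sigma$ is comparable to $\min\{\rho v^2,\rho^2v/h\}$, with absolute
constants. Furthermore,
\[
\sum\sigma_k=h^{-1}\int_{t^*-\tau}^{t^*}\sigma(\dot\Phi_0)\,dt+O(\rho h),
\]
and $\rho h=o(\Sigma)$. Since $|\ddot\Phi_0-1|\leq2\kappa$ and
$\mathcal D\leq C\sqrt\eps$, we have, on fine grids,
\begin{equation}\label{eq:var}
c\Sigma\leq\sum\sigma_k\leq C\Sigma,\qquad
\sum\E|\sigma(\alpha_k)-\sigma_k|\leq C\rho\sqrt\eps=o(\eta^2).
\end{equation}

Let $W_k=\xi_{j_0+1}+\dots+\xi_k$, and define a path without noise by
\[
Y_{j_0}=X_{j_0},\qquad Y_{k+1}=Y_k-h\big(\varpi_k+I[D^+u_k](Y_k)\big).
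\]
By \eqref{eq:PMP}, this drift is uniformly Lipschitz, and at $X_k$ it equals
$\alpha_k+O(\gamma)$. Gronwall's inequality gives
$|X_j-Y_j-W_j|\leq C\tau\max_{j_0\leq k\leq j}|W_k|+C\gamma$. By Doob's inequality
and \eqref{eq:var},
\[
\eta^{-1}\E|X_j-Y_j-W_j|\leq C\tau\sqrt\Sigma/\eta+o(1)=C\sqrt\tau+o(1).
\]
Finally, let $g_k=\E e^{i(Y_j+W_k)/\eta}$. The variable $Y_j$ is known at step
$j_0$, and
\[
\E_ke^{i\xi_{k+1}/\eta}=1-\frac{\sigma(\alpha_k)}{2\eta^2}
+O\Big(\frac{\rho\,\sigma(\alpha_k)}{\eta^3}\Big).
\]
By \eqref{eq:var}, $g_{k+1}=(1-\sigma_k/(2\eta^2))g_k+r_k$ with $\sum|r_k|=o(1)$.
The factors lie in $[0,1]$ because $\sigma_k\leq\rho^2=o(\eta^2)$. Therefore,
$|g_j|\leq e^{-c/(2\tau)}+o(1)\leq C\sqrt\tau+o(1)$, as required.
\end{proof}

\subsection{The error in the price}
The symmetry of mixed differences of the total cost converts exposure into
price. Let $\overline\varpi(a,s)$ and $\overline\varpi^h(a,s)$ be the time averages
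of the exact and the discrete prices for $\mathbf d(a,s)$.

\begin{lemma}\label{lem:recip}
For $0<a_0\leq b$,
\[
\int_0^{2\pi}\big(\overline\varpi(a_0,s)-\overline\varpi(0,s)\big)\,ds
=\eta\int_0^{a_0}\big(J(a,0)-J(a,2\pi)\big)\,da .
\]
The same identity holds for $\overline\varpi^h$ and $J^h$.
\end{lemma}

\begin{proof}
Let $\mathcal C(a,s)$ be the average cost of the agents at equilibrium, without the
price term. Use the strategies of the equilibrium $(a',s')$ as competitors in the
equilibrium $(a,s)$. By the two balance conditions,
\[
\mathcal C(a,s)\leq\mathcal C(a',s')+(a-a')\eta^2J(a',s')
+(s'-s)\eta\,\overline\varpi(a,s).
\]
Thus, $\mathcal C$ is concave in $a$, with supergradient $\eta^2J$, and convex in
$s$, with subgradient $-\eta\overline\varpi$. Both are bounded. We obtain the
identity by computing
$\mathcal C(a_0,2\pi)-\mathcal C(a_0,0)-\mathcal C(0,2\pi)+\mathcal C(0,0)$ in the two
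possible orders. The argument applies without change to the controlled chains.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $T$, $l_0$, $\bar m$, and $\mathcal K$ be as at the beginning of this section.
\begin{enumerate}
\item[i.] Let $0\leq\theta<1/2$. There is $c>0$ such that, for all sufficiently
small $\rho$ and $h=1/N$, some smooth $\mathbf d\in\mathcal K$ satisfies
$|V''(x)-V''(y)|\leq|x-y|^\theta$ for all $x\neq y$ and
\[
\mathcal E_{\rho,h}(\mathbf d)\geq c\big(h+\eps^{3/4+\theta/2}\big).
\]
\item[ii.] Let $(\rho_n,h_n)\to0$ with $h_n\leq\eps_n^{3/4}$, and let $\lambda_n>0$
tend to zero. Then, for all $\mathbf d$ in a dense $G_\delta$ subset of
$\mathcal K$,
\[
\mathcal E_{\rho_n,h_n}(\mathbf d)>\lambda_n\eps_n^{3/4}
\qquad\text{for infinitely many }n .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a base and a small $b$ as in Lemma~\ref{lem:echo}. Choose $\tau$ so that
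$C\sqrt\tau<b/40$ in Lemma~\ref{lem:damp}. On all sufficiently fine grids with
$h\leq\eps^{3/4}$, we then have $|J^h|\leq b\sqrt\eta/40$. Subtracting the two
identities of Lemma~\ref{lem:recip}, we obtain
\begin{equation}\label{eq:final}
4\pi\sup_{a\in\{0,a_0\},\ 0\leq s\leq2\pi}\mathcal E_{\rho,h}(\mathbf d(a,s))
\geq\frac{a_0b\,\eta^{3/2}}{20}\qquad\text{for all }a_0\in(0,b].
\end{equation}

For (i), take the base \eqref{eq:base} and $a_0=b\eta^\theta$. For small $\eta$, we
have $|V_1''|\leq2$ and $|V_1'''|\leq2/\eta$. Hence, the $\theta$-H\"older seminorm of
$(V_0+aV_1)''$ is at most $\kappa+4b\leq1$ for $a\leq a_0$. Since
$\eta\geq\tau^{3/2}\sqrt\eps$, estimate \eqref{eq:final} gives data with error at
least $c\eps^{3/4+\theta/2}$. This proves (i) when $h\leq\eps^{3/4+\theta/2}$.
Otherwise, take $\mathbf d=(0,0,0)$. Then $\varpi=-Q$ and $\varpi_k=-Q(t_k)$, so
$\mathcal E_{\rho,h}=h/2$.

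For (ii), we first note that $\mathcal E_{\rho,h}$ is lower semicontinuous on
$\mathcal K$. Indeed, \eqref{eq:quad} is a fixed point equation for $\Phi$ with
contraction constant $4\kappa$, so the exact price is continuous in $\mathbf d$. On
a fixed grid, the discrete prices and controls are bounded, the balance condition
involves finitely many nodes, and limits of discrete solutions are discrete
solutions. Consequently, the sets
\[
\mathcal U_l=\bigcup_{n\geq l}\big\{\mathbf d\in\mathcal K:\
\mathcal E_{\rho_n,h_n}(\mathbf d)>\lambda_n\eps_n^{3/4}\big\}
\]
are open. Any neighborhood of a base contains all $\mathbf d(a,s)$ once $b$ and
$\eta$ are small. By \eqref{eq:final} with $a_0=b$, and since $\lambda_n\to0$, this
neighborhood meets $\mathcal U_l$. Thus, each $\mathcal U_l$ is dense, and Baire's
theorem completes the proof.
\end{proof}

If $\rho_n/h_n$ is constant, then $\eps_n$ is a fixed multiple of $h_n$, and the
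condition in (ii) holds for large $n$. Taking $\lambda_n=1/|\log h_n|$, we conclude
that, for generic data in $\mathcal K$, the error in the average price is not
$O(h_n^p)$ for any $p>3/4$.

\end{document}
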